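# The lifetime of machine learning-augmented hybrid simulation of chaotic dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a hybrid simulation with a learned closure stays near its training data. Existing theory treats distribution shift as an exponential instability transverse to the data manifold. Chaotic dynamics can also fail when the closure damps transverse errors along typical trajectories and amplifies them only along atypical ones. We determine the rate of this failure. If $\delta$ is the size of the model error normal to the manifold, then the probability of failure within $T$ steps is $T\delta^{\kappa}$ and the largest distance from the manifold grows like $\delta T^{1/\kappa}$, up to arbitrarily small errors in the exponents. An explicit variational formula gives $\kappa$. The law holds for mixing hyperbolic attractors in any codimension, for generic deterministic model errors, and with full feedback of the error on the chaotic motion. As an application, least squares with $N$ samples has a lifetime of about $N^{\kappa/2}$, and tangent-space regularization of strength $\lambda$ multiplies it by about $\lambda^{\kappa}$. For linear dynamics the corresponding gain is only an additive $\log\lambda$.

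**Key words.** machine learning, distribution shift, closure modeling, bubbling, Lyapunov exponents

**MSC codes.** 68T99, 65P20, 37D20, 37D35

## 1. Introduction

In machine-learning augmented hybrid simulation (MLHS), a numerical solver advances the resolved part of a model and a learned closure supplies the rest. The closure is trained on states of the true dynamics, which often lie on a low-dimensional manifold. In use, it receives states produced by its own errors. Once these leave the manifold, its training accuracy no longer applies. This distribution shift limits the length of a simulation, and time to failure is used as a measure of performance [9].

Zhao and Li [22] formulated this problem and proposed the tangent-space regularized (TR) estimator, which penalizes the part of the simulated step that is normal to the data manifold. For linear dynamics, their bound shows that a penalty $\lambda$ reduces the coefficient of the growing mode while leaving its rate unchanged. The time gained is then of order $\log\lambda$. Rigorous stability theory for learned simulators remains largely linear [1, 10]. In imitation learning, nonlinear constructions show that errors can compound exponentially [19]. For chaotic models, a usual diagnostic is the sign of the transverse Lyapunov exponent along a typical trajectory [16].

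A chaotic attractor, however, has one transverse exponent for each of its invariant measures. The typical exponent can be negative while another is positive. The simulation then looks stable for a long time, until it happens to follow an amplifying trajectory for long enough. This leads to the question: *How long does a hybrid simulation of a chaotic system last, and which part of the training error decides this?*

In this paper, we answer the question for hyperbolic attractors. The lifetime is a power $\delta^{-\kappa}$ of the normal part $\delta$ of the model error, which is the part that the TR estimator penalizes. The tangential error must be small, but it may exceed $\delta$ by any factor. The exponent $\kappa$ is the least cost in probability per unit of transverse growth. No controllability condition on the solver is needed, because an instability created by the closure is always excited by generic errors of the closure.

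The mechanism is known in the theory of synchronization as bubbling [2], and its scaling laws were derived from simplified models in [18, 20]. Rigorous power laws of this kind go back to Kesten's theorem on independent random recursions [15] and to work on stochastic flows [4]. Keller [14] obtained a related exponent for chaotically driven concave interval maps. In those theorems the driving process does not depend on the variable it drives. In MLHS it does. The transverse error changes the chaotic motion, which loses track of the true trajectory long before the failure. The transverse dynamics is also matrix valued, and deterministic errors can cancel. To our knowledge, the law has not been proved in this setting.

Section 2 formulates the problem. Section 3 states and proves the lifetime law, and Section 4 applies it to the ordinary least squares (OLS) and TR estimators.

## 2. Mathematical formulation of MLHS and the problem of intermittent distribution shift

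### 2.1. The resolved and unresolved components near the data manifold

Consider
$$\mathbf u_{k+1}=L(\mathbf u_k,\mathbf y_k),\qquad \mathbf y_k=\phi(\mathbf u_k),\qquad \mathbf u_k\in\mathbb R^m,$$
where $L$ is one step of the resolved solver and $\phi$ is the unresolved model. Both are smooth. A closure $\psi\in C^3$ defines the simulation map $F_\psi(\mathbf u)=L(\mathbf u,\psi(\mathbf u))$.

The data lie on a compact smooth manifold $\mathcal M$, on which $F_\phi$ restricts to a diffeomorphism $f$. We take the normal bundle to be trivial and use tubular coordinates $\mathbf u=(x,z)\in\mathcal M\times\mathbb R^d$, with $|z|=\operatorname{dist}(\mathbf u,\mathcal M)$. Norms of closures are taken on a fixed compact neighborhood of $\mathcal M$. Writing $F_\psi=(X_\psi,Z_\psi)$, we define the *normal defect* and its size by
$$G_\psi(x)=Z_\psi(x,0),\qquad \delta=\|G_\psi\|_{C^2(\mathcal M)}.$$
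The mean of $|G_\psi|^2$ over the data is the tangent-space penalty of [22], in discrete time and with all normal directions included.

Training on $\mathcal M$ does not determine normal derivatives. As the training error vanishes, the learned closure can therefore approach a function $\psi_0\in C^3$ that equals $\phi$ on $\mathcal M$ and differs from it elsewhere. Fix such a $\psi_0$ and put
$$A(x)=\partial_zZ_{\psi_0}(x,0),\qquad A^n(x)=A(f^{n-1}x)\cdots A(x).$$
Define $A_\phi$ in the same way from $\phi$, and let $B(x)$ be the normal component of $\partial_{\mathbf y}L(x,\phi(x))$. By the chain rule,
$$A=A_\phi+B\,\partial_z(\psi_0-\phi).\tag{2.1}$$
If $\eta=\|\psi-\psi_0\|_{C^3}$ is small, the simulation has the form
$$x_{k+1}=f(x_k)+O(\eta+|z_k|),\qquad z_{k+1}=\big(A(x_k)+O(\eta+|z_k|)\big)z_k+G_\psi(x_k).\tag{2.2}$$

### 2.2. Chaotic data and transverse exponents

We suppose that $f$ has a topologically mixing, uniformly hyperbolic attractor $\Lambda$ that is not a single point. The data follow its Sinai–Ruelle–Bowen measure $\mu$. The simulation starts at $(\omega,0)$ with $\omega\sim\mu$, and its *lifetime at level $r$* is
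$$\tau_r=\min\{k:\operatorname{dist}(F_\psi^k(\omega,0),\mathcal M)>r\}.$$

Let $J_n=|\det Df^n|_{E^u}|$. For an invariant probability measure $\nu$ on $\Lambda$ with entropy $h(\nu)$, set
$$\chi(\nu)=\inf_n\frac1n\int\log\|A^n\|\,d\nu,\qquad I(\nu)=\int\log J_1\,d\nu-h(\nu).$$
A typical orbit imitates $\nu$ for $n$ steps with probability about $e^{-nI(\nu)}$ [21]. During that time a transverse error can grow by about $e^{n\chi(\nu)}$. This motivates the definition
$$\kappa=\inf\Big\{\frac{I(\nu)}{\chi(\nu)}:\ \chi(\nu)>0\Big\}.\tag{2.3}$$

We use the following standard facts [5, 13]. Here $\alpha>0$ is a lower bound for the rates of contraction and expansion, and $W^u_s,W^s_s$ are local invariant manifolds of size $s$.

* **(F1)** A pseudo-orbit that starts on $\Lambda$ and has sufficiently small jumps $\sigma$ is $C\sigma$-shadowed by an orbit in $\Lambda$. Two orbits in $\Lambda$ that are $\sigma$-close for $0\le j\le\ell$ are $C\sigma e^{-\alpha\min(j,\ell-j)}$-close.
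* **(F2)** $\Lambda$ has a continuous local product structure. For each $\sigma>0$ and all large $n$, $f^nW^u_\sigma(y)$ meets $W^s_\sigma(y')$ for all $y,y'\in\Lambda$.
* **(F3)** The function $\log J_1$ is Hölder. The functional $I$ is nonnegative and lower semicontinuous, and vanishes only at $\mu$. The measure $\mu$ is mixing and has no atoms.
* **(F4)** Unstable manifolds lie in $\Lambda$. For each fixed $s>0$, the measure $\int\mathrm{Leb}|_{W^u_s(x)}\,d\mu(x)$ is bounded above and below by positive multiples of $\mu$.

### 2.3. An example

Let $f$ be the automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ of $\mathcal M=\mathbb T^2$, so that $\mu$ is Lebesgue measure. Given $v\in\mathbb R^2$ and $\kappa_0>0$, take
$$L((x,z),\mathbf y)=(f(x)+zv,\ \mathbf y),\qquad \phi=z/2,\qquad \psi_0=\big(1+\tfrac12\cos2\pi x_1\big)^{1/\kappa_0}z .$$
The true system contracts uniformly onto $\mathcal M$. The closure $\psi_0$ reproduces every training trajectory exactly, and $\chi(\mu)<0$ by Jensen's inequality. Nevertheless the fixed point $x=0$ has a positive transverse exponent. Remark 3.10 shows that $\kappa=\kappa_0$ and that the lifetime law applies to $\psi=\psi_0+\delta$.

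## 3. Theoretical analysis

### 3.1. The lifetime law

**Assumption 3.1.** The true system is transversally stable, that is, $\|A_\phi^n\|\to0$ uniformly on $\Lambda$. The matrices $A(x)$ are invertible, and
$$\chi(\mu)<0<\sup_\nu\chi(\nu).$$

**Theorem 3.2.** *Under Assumption 3.1, $0<\kappa<\infty$. There is a continuous linear functional $\mathfrak m$ on $C^0(\mathcal M,\mathbb R^d)$, with $\mathfrak m(Bg)\ne0$ for some smooth $g$, for which the following holds. Fix $c_0>0$ and call $\psi$ nondegenerate if*
$$|\mathfrak m(G_\psi)|\ge c_0\delta>0.$$
*For every $\epsilon_*\in(0,\kappa)$ there are $C,r_0,\eta_0>0$ such that (a) and (b) hold whenever $\|\psi-\psi_0\|_{C^3}\le\eta_0$ and $0<C\delta\le r\le r_0$.*

*(a) For all $T\ge1$,*
$$\mu(\tau_r\le T)\le C\,T\,(\delta/r)^{\kappa-\epsilon_*}.$$

*(b) If $\psi$ is nondegenerate and $C\log(r/\delta)\le T\le(r/\delta)^\kappa$, then*
$$\mu(\tau_r\le T)\ge C^{-1}\,T\,(\delta/r)^{\kappa+\epsilon_*}.$$

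*(c) Fix $\gamma\in(0,1)$ and let $r=\delta^{1-\gamma}$. As $\psi\to\psi_0$ in $C^3$ through nondegenerate closures,*
$$\frac{\log\tau_r}{\log(r/\delta)}\longrightarrow\kappa\qquad\text{in }\mu\text{-probability}.$$

Parts (a) and (b) say that failures accumulate linearly in time, at a rate of about $(\delta/r)^{\kappa}$. Part (c) says that
$$\max_{k\le T}|z_k|=\delta^{1+o(1)}\,T^{1/\kappa}\qquad\text{for }T=\delta^{-s},\quad 0<s<\kappa .$$
Thus the distribution shift grows as a power of time. Its exponent is already visible in runs much shorter than the lifetime. Since $\eta_0$ does not depend on $\delta$, reducing the normal defect alone extends the lifetime indefinitely.

Some nondegeneracy is necessary, since an error may merely displace the invariant manifold. The condition is generic. For $\psi=\psi_0+tg$ we have $G_\psi=tBg+O(t^2)$, so the condition holds for small $t$ and some $c_0$ whenever $g$ lies outside the closed hyperplane $\mathfrak m(Bg)=0$.

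The proof has three parts. Section 3.2 constructs many true orbits along which the defect is amplified at the optimal cost. Section 3.3 shows that the simulation retains a hyperbolic structure when $z$ is measured in a suitable time-dependent unit. Section 3.4 uses this structure to count failures.

### 3.2. Orbits that amplify the defect

We begin with the variational problem. Part (ii) below is an instance of subadditive thermodynamic formalism [7].

**Lemma 3.3.** *(i) We have $0<\kappa<\infty$, and an ergodic measure attains the infimum in (2.3).*

*(ii) For $0<q<\kappa$, the topological pressure $P_\ell(q)$ of $q\log\|A^\ell\|-\log J_\ell$ with respect to $f^\ell|_\Lambda$ tends to $-\infty$ as $\ell\to\infty$.*

*Proof.* Finiteness of $\kappa$ follows from Assumption 3.1. The functional $\chi$ is upper semicontinuous. A limit point $\nu'$ of a minimizing sequence therefore satisfies $\chi(\nu')\ge0$ and $I(\nu')\le\kappa\chi(\nu')$. The first inequality gives $\nu'\ne\mu$, so $I(\nu')>0$. Hence $\kappa>0$ and $\chi(\nu')>0$. The functional $I-\kappa\chi$ is nonnegative and respects ergodic decomposition, so it vanishes on almost every component of $\nu'$. Some of these components have $\chi>0$, which proves (i).

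Suppose that $P_\ell(q)$ is bounded below along a subsequence. For each $j$, submultiplicativity gives
$$\log\|A^\ell(x)\|\le\frac1j\sum_{k<\ell}\log\|A^j(f^kx)\|+C_j .$$
Apply the variational principle to $f^\ell$, and average a nearly maximizing measure over $\ell$ iterates of $f$. The resulting $f$-invariant measures $\nu_\ell$ satisfy
$$\frac qj\int\log\|A^j\|\,d\nu_\ell-I(\nu_\ell)\ge-o(1)$$
for each $j$. A limit point $\nu'$ has $q\chi(\nu')\ge I(\nu')$. If $\chi(\nu')>0$, this contradicts $q<\kappa$. Otherwise $I(\nu')=\chi(\nu')=0$, which contradicts $\chi(\mu)<0$. ∎

From now on $\nu$ is an ergodic minimizer. We write $\chi,h,I$ for $\chi(\nu),h(\nu),I(\nu)$, so that $I=\kappa\chi$.

The next lemma combines Katok's horseshoe construction [12], cone estimates for cocycles as in [8, 11], and a Melnikov functional as in [17].

**Lemma 3.4.** *There is a continuous linear functional $\mathfrak m$, with $\mathfrak m(Bg)\neq0$ for some smooth $g$, that has the following property. Let $c_0>0$ and let $1/\epsilon$ be a sufficiently large integer. For arbitrarily large $\ell$ there are numbers $\sigma_0,\eta_*>0$, a finite set $\mathcal A$ with $\#\mathcal A\ge e^{\ell(h-\epsilon)}$, and points $y^a\in\Lambda$ indexed by $a\in\mathcal A^{\mathbb N}$, such that:*

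*(i) If $a$ and $a'$ differ in their first $n$ symbols, then $d(f^ky^a,f^ky^{a'})\ge\sigma_0$ for some $0\le k<n\ell$.*

*(ii) For all $i\ge0$, $J_\ell(f^{i\ell}y^a)\le e^{\ell(h+I+2\epsilon)}$ and $\|A^\ell(f^{i\ell}y^a)\|\le e^{\ell(\chi+3\epsilon)}$.*

*(iii) For each $R$ there is $n_0$ for which the following holds. Let $\|G\|_{C^2}\le1$ and $|\mathfrak m(G)|\ge c_0$. Suppose that $|\zeta_{-n_0\ell}|\le R$ and that, for $-n_0\ell\le k<n\ell$,*
$$\zeta_{k+1}=\hat A_k\zeta_k+\hat G_k,\qquad \|\hat A_k-A(f^ky^a)\|+|\hat G_k-G(f^ky^a)|\le\eta_* .$$
*Then $|\zeta_0|\ge1$, and $|\zeta_{(i+1)\ell}|\ge e^{\ell(\chi-3\epsilon)}|\zeta_{i\ell}|$ for $0\le i<n$.*

*Proof.* **Step 1: cones.** Let $\mathbb R^d=E^+_x\oplus E^-_x$ be the Oseledets splitting for $\nu$ into the top space and the sum of the others. Choose $\chi'\in(0,\chi)$ above all exponents on $E^-$. Fix $\epsilon_0=1/j_0$ with $5\epsilon_0<\chi-\chi'$ and $7\epsilon_0<\alpha$.

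For each $\epsilon=1/j\le\epsilon_0$ there are measurable Lyapunov inner products [3] for which $E^+\perp E^-$ and
$$|\zeta|\le|\zeta|_x\le K(x)|\zeta|,\qquad K(f^{\pm1}x)\le e^\epsilon K(x).$$
In these norms, the singular values of $A(x)$ lie in $[e^{\chi-\epsilon},e^{\chi+\epsilon}]$ on $E^+$ and are at most $e^{\chi'+\epsilon}$ on $E^-$. Put
$$\mathcal C_x(s)=\{\zeta:|\zeta^-|_x\le s|\zeta^+|_x\}.$$
By the triangle inequality, there is $\beta\in(0,1)$ such that $|\zeta'-A(x)\zeta|_{fx}\le\beta|\zeta|_x$ implies $|\zeta'|_{fx}\le e^{\chi+2\epsilon}|\zeta|_x$ and
$$\zeta\in\mathcal C_x(s),\ \tfrac14\le s\le1\ \Longrightarrow\ \zeta'\in\mathcal C_{fx}(e^{-\epsilon}s),\quad|\zeta'^+|_{fx}\ge e^{\chi-2\epsilon}|\zeta^+|_x,\tag{3.1}$$
$$\zeta\notin\mathcal C_x(\tfrac14)\ \Longrightarrow\ |\zeta'^-|_{fx}\le e^{\chi'+2\epsilon}|\zeta^-|_x.\tag{3.2}$$

For each $\epsilon$, choose a compact set $\Gamma$ of positive $\nu$-measure on which the splitting and the norms are continuous and $K\le K_0$. We may assume that $\Gamma$ is the support of $\nu|_\Gamma$. Fix a $\nu$-typical point $x_*$ whose orbit visits each of these countably many sets infinitely often.

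**Step 2: the functional.** Choose $j$ with $\int\log\|A^j\|\,d\mu<0$, and a point $x_-$ that is generic for $\mu$ under $f^{-j}$. By (F2) there is $y_0\in W^u(x_-)\cap W^s(x_*)$. Put $y_k=f^ky_0$. These points are distinct, since $\mu$ has no atoms. Grouping the factors in blocks of length $j$ gives, for each fixed $k$ and some $c>0$,
$$\|A^n(f^{-n}y)\|\le C_ke^{-cn}\qquad(n\ge0,\ y\in W^u_{\rm loc}(y_k)).\tag{3.3}$$
The block norms are bounded below. Hence (3.3) persists, with a smaller $c$, when all factors are perturbed by a sufficiently small amount.

Take $\epsilon=\epsilon_0$ for the moment. In the Lyapunov norms along the orbit of $x_*$, the difference $A(y_k)-A(f^kx_*)$ is $O(e^{-(\alpha-\epsilon)k})$. So for $k\ge k_0$, say, the adjoints of $A(y_k)$ satisfy (3.1) in reversed time. Pull back a nonzero vector of $E^+$ from time $n$, normalize it at time $k_0$, and let $n\to\infty$ along a subsequence. Returning to Euclidean coordinates and extending to the past, we obtain nonzero vectors $p_k$, $k\in\mathbb Z$, with
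$$p_k=A(y_k)^Tp_{k+1},\qquad |p_k|\le Ce^{-k(\chi-3\epsilon_0)}\quad(k\ge0).$$
By (3.3) they also decay exponentially as $k\to-\infty$. Define
$$\mathfrak m(G)=\sum_{k\in\mathbb Z}\langle p_{k+1},G(y_k)\rangle.\tag{3.4}$$

Suppose that $\mathfrak m(Bg)=0$ for all smooth $g$. Since the $y_k$ are distinct, $B(y_k)^Tp_{k+1}=0$ for all $k$. Then (2.1) gives $p_k=A_\phi(y_k)^Tp_{k+1}$. Hence $|p_0|\le\|A^k_\phi(y_0)\|\,|p_k|\to0$, a contradiction.

**Step 3: the defect enters the cone.** Now let $\epsilon\le\epsilon_0$ be arbitrary, and let $G$ be as in (iii). All estimates below are uniform in $G$. The sequence
$$\zeta_k^*=\sum_{i<k}A^{k-i-1}(y_{i+1})G(y_i)$$
solves $\zeta^*_{k+1}=A(y_k)\zeta_k^*+G(y_k)$, and $\langle p_k,\zeta_k^*\rangle\to\mathfrak m(G)$. Therefore $|\zeta_k^*|\ge c\,e^{k(\chi-3\epsilon_0)}$ for large $k$.

In particular, the forcing is eventually negligible compared with $\zeta_k^*$, and (3.1) and (3.2) apply along the orbit of $x_*$. Since $\chi'+2\epsilon<\chi-3\epsilon_0$, (3.2) forces $\zeta^*_k$ to enter $\mathcal C(\frac14)$ within a bounded time. By (3.1) it stays there.

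By the Brin–Katok formula [6] and expansiveness, there is $\sigma_0>0$ with this property: for each $\theta>0$ and all large $\ell$, every set of $\nu$-measure at least $\theta$ contains $e^{\ell(h-\epsilon)}$ or more points that are $(\ell,3\sigma_0)$-separated.

Put $R_1=100K_0/\beta$. Fix a large time $k_1$ such that $x^\circ=f^{k_1}x_*\in\Gamma$ and
$$\zeta^*_{k_1}\in\mathcal C_{x^\circ}(\tfrac14),\qquad|\zeta^*_{k_1}|\ge2R_1 .$$
We also require $\sigma_1=d(y_{k_1},x^\circ)$ to be small compared with $\sigma_0$ and $\beta/K_0$.

**Step 4: the orbits.** Let $\sigma>0$ be small and put $\Gamma'=\Gamma\cap B(x^\circ,\sigma)$. For arbitrarily large $\ell$ we have $\nu(\Gamma'\cap f^{-\ell}\Gamma')\ge\nu(\Gamma')^2/2$. By the ergodic theorem, most points of this intersection satisfy $J_\ell\le e^{\ell(h+I+\epsilon)}$. Let $\mathcal A$ be an $(\ell,3\sigma_0)$-separated set of at least $e^{\ell(h-\epsilon)}$ such points.

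For $a=(a_0,a_1,\dots)$, concatenate the orbit segments of length $\ell$ that start at the $a_i$. Let $\tilde y^a$ shadow this pseudo-orbit, and define
$$y^a=W^s_{\rm loc}(\tilde y^a)\cap W^u_{\rm loc}(y_{k_1}).$$
Since $y_{k_1}\in W^s_{\rm loc}(x^\circ)$, we have $y^a\to y_{k_1}$ as $\sigma\to0$, uniformly in $a$ and $\ell$. By (F1),
$$d(f^{i\ell+j}y^a,f^ja_i)\le C(\sigma+\sigma_1)e^{-\alpha\min(j,\ell-j)}\qquad(0\le j\le\ell).$$
This gives (i), and the bound on $J_\ell$ in (ii).

We also have $K(f^ja_i)\le K_0e^{\epsilon\min(j,\ell-j)}$. So if $\eta_*$ is chosen small after $\ell$, then $\hat A_{i\ell+j}$ is within $\beta/2$ of $A(f^ja_i)$ in the Lyapunov norms. In particular $\|A^\ell(f^{i\ell}y^a)\|\le K_0e^{\ell(\chi+2\epsilon)}$, which completes (ii).

For (iii), expand $\zeta_0$ in terms of $\zeta_{-n_0\ell}$ and the $\hat G_k$. By the perturbed form of (3.3), the initial term is $O(Re^{-cn_0\ell})$ and the sum has a uniformly geometric tail. Each term of the sum tends to the corresponding term of $\zeta^*_{k_1}$ as $\sigma,\eta_*\to0$. Thus $|\zeta_0-\zeta^*_{k_1}|\le1$ for small $\sigma,\eta_*$ and large $n_0$, and only $n_0$ depends on $R$. It follows that $\zeta_0\in\mathcal C_{x^\circ}(\frac12)$ and $|\zeta_0|\ge R_1$.

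For small $\sigma$, we have $\mathcal C_x(\frac12)\subset\mathcal C_{x'}(1)$ for all $x,x'\in\Gamma'$. Suppose that a block starts with a vector in $\mathcal C_{a_i}(1)$ of length at least $R_1$. At step $j$ of the block, the forcing has Lyapunov norm at most $2K_0e^{\epsilon(j+1)}$. By induction, the vector has norm at least $\frac12R_1e^{j(\chi-2\epsilon)}$. The ratio is below $\beta/2$, so (3.1) applies at every step. The block therefore ends in $\mathcal C(\frac12)$, and the Euclidean length has grown by a factor of at least
$$e^{\ell(\chi-2\epsilon)}/(2K_0)\ge e^{\ell(\chi-3\epsilon)}.$$
Induction over the blocks proves (iii). ∎

### 3.3. Unstable discs of the simulation

Fix $q\in(0,\kappa)$ and $\epsilon$ as in Lemma 3.4, and put $b=e^{6\epsilon\ell}$. Let $\vartheta=Ce^{-\alpha\ell}$ bound $\|Df^\ell|_{E^s}\|$ and $\|Df^{-\ell}|_{E^u}\|$. Choose $\ell$ in Lemma 3.4 so large that
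$$8\vartheta b\le1,\qquad e^{\epsilon\ell}\ge2,\qquad P_\ell(q)<-(q+1)\log4.\tag{3.5}$$
We now work in *long steps* of length $\ell$ and write
$$\bar F=F_\psi^\ell=(\bar X,\bar Z),\qquad\bar f=f^\ell,\qquad\bar A=A^\ell,\qquad\bar J=J_\ell .$$
Constants may depend on $\ell$, but not on $\delta$ or on time.

Near $\mathcal M$, the map $\bar F$ is bounded in $C^3$ and is $C\eta$-close to $F_{\psi_0}^\ell$ in $C^1$. There is $C_1\ge1$ such that the normal component $Z$ of each $F_\psi^j$, $j\le\ell$, satisfies
$$|Z|+\|\partial_xZ\|+\|\partial_x^2Z\|\le C_1(\delta+|z|).\tag{3.6}$$
For $j=1$ this follows from the definition of $\delta$ and the $C^3$ bound. The chain rule gives it for the other $j$.

At $y\in\Lambda$ we use the chart $x=\exp_y(v+w)$, with $v\in E^u_y$ and $w\in E^s_y$. A *$\rho$-disc at $y$ of scale $e$* is the graph of a $C^2$ map $v\mapsto(w(v),z(v))$ on $|v|\le\rho$ such that
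$$|w|\le\rho,\quad\|Dw\|\le1,\quad\|D^2w\|\le K_1,\qquad|z|\le e,\quad\|Dz\|\le K_2e,\quad\|D^2z\|\le K_3e .$$
The feature that matters is that the derivatives of $z$ are bounded in proportion to the scale.

**Lemma 3.5.** *There are $K_1,K_2,K_3$ such that, for every small $\rho$, there are $r_1,\eta_1>0$ with the following property. Let $\eta\le\eta_1$, and let $D$ be a $\rho$-disc at $y$ of scale $e\in[\delta,r_1]$. Then the points of $\bar F(D)$ with $|v|\le\rho$ in the chart at $\bar fy$ form a graph $D'$ over that ball. The induced map $V$ on $v$-coordinates is injective, and*
$$\|(DV)^{-1}\|\le2\vartheta,\qquad\tfrac12\bar J(y)\le|\det DV|\le2\bar J(y),\qquad\|D^2V\|\le C .$$
*Moreover, $D'$ is a $\rho$-disc at $\bar fy$ of scale $e'$ whenever*
$$e'\ge\max\Big\{\max_{D'}|z|,\ \|\bar A(y)\|e/b\Big\}.\tag{3.7}$$

The proof is a graph transform computation and is given in Appendix A.

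Fix $\rho$ so small that $4\rho K_2\le1$ and that $\|\bar A\|$ and $\bar J$ vary by a factor close to $1$ on each chart of size $\rho$. Fix also $\sigma\ll\rho$. We take $\rho$, and then $r_1$ and $\eta_1$, smaller whenever this is needed below.

Let $(x_k,z_k)=\bar F^k(\omega,0)$. Define the *envelope* of this orbit by
$$e_0=C_1\delta,\qquad e_{k+1}=2\|\bar A(x_k)\|e_k+C_1\delta,\tag{3.8}$$
and put
$$\Omega_t=\{\omega\in\Lambda:e_k\le r_1\text{ for all }k<t\}.$$
On $\Omega_t$, induction gives $|z_k|\le e_k$ for $k\le t$. By (F1), $x_0,\dots,x_t$ is then $\sigma$-shadowed by an orbit of $\bar f$ in $\Lambda$. We call $y\in\Lambda$ a *guide* for $\omega$ if, for all $k\le t$, the coordinates of $x_k$ in the chart at $\bar f^ky$ are at most $\rho/10$.

Given a guide, a piece of $W^u(\omega)\times\{0\}$ is a $\rho$-disc $D_0$ at $y$. The envelope satisfies (3.7), so Lemma 3.5 produces discs $D_1,\dots,D_t$ of scales $e_1,\dots,e_t$ through the points $(x_k,z_k)$. Let $S_t\subset D_0$ be the set mapped onto $D_t$ along this chain. Each inverse step contracts $v$ by a factor $2\vartheta\le\frac14$, and $\log|\det DV|$ is uniformly Lipschitz. Hence $\bar F^t:S_t\to D_t$ has bounded distortion, uniformly in $t$ and $\delta$.

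On an unstable leaf, let $d_t(\omega,\omega')$ be the infimum of the lengths of the $\bar F^t$-images of paths from $\omega$ to $\omega'$. Let $U_t(\omega,s)$ denote the balls of this pseudometric. For $\omega\in\Omega_t$ and any guide,
$$U_t(\omega,c_1\rho)\subset S_t\subset U_t(\omega,C_2\rho),$$
where $c_1,C_2$ do not depend on $\rho$. The first inclusion holds because the image of a path leaving $S_t$ must reach $\partial D_t$.

Repeat the construction with the radius $2C_2\rho/c_1$. It shows that $\bar F^t$ has bounded distortion on $U_t(\omega,2C_2\rho)$, and that this ball lies in $W^u_1(\omega)$. It also shows that the balls about $\omega$ with radii between $c_1\rho/4$ and $2C_2\rho$ have comparable leaf volumes.

**Lemma 3.6.** *Let $Y\subset\Omega_t$ and $W\subset\Lambda$ be measurable.*

*(i) If $\Phi\ge0$ has leaf average at most $p$ on $U_t(\omega,c_1\rho/2)$ for every $\omega\in Y$, then $\int_Y\Phi\,d\mu\le Cp$.*

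*(ii) If $W$ occupies a fraction at least $p$ of $U_t(\omega,C_2\rho)$ for every $\omega\in Y$, then $\mu(W)\ge C^{-1}p\,\mu(Y)$.*

*Proof.* In $Y\cap W^u_1(x)$, take a maximal $s$-separated set for $d_t$. The balls of radius $s$ about its points cover $Y\cap W_1^u(x)$. The balls of radius $s/2$ are disjoint, lie in $W^u_2(x)$, and have volumes comparable to those of the larger balls.

With $s=c_1\rho/2$, this bounds the leaf integral of $\Phi$ over $Y\cap W_1^u(x)$ by $Cp$. With $s=2C_2\rho$, it gives
$$\mathrm{Leb}(W\cap W_2^u(x))\ge C^{-1}p\,\mathrm{Leb}(Y\cap W^u_1(x)).$$
Integrate over $x$ and use (F4). ∎

### 3.4. Counting failures

The first estimate shows that the envelope is usually of order $\delta$.

**Lemma 3.7.** *For all $t\ge0$, $\int_{\Omega_t}e_t^q\,d\mu\le C\delta^q$.*

*Proof.* By (3.8),
$$e_t=C_1\delta\sum_{n=0}^t\Pi_n,\qquad\Pi_n=\prod_{k=t-n}^{t-1}2\|\bar A(x_k)\|.$$
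It suffices to prove $\int_{\Omega_t}\Pi_n^q\,d\mu\le C\theta^n$ for some $\theta<1$. We can then sum, using Minkowski's inequality if $q\ge1$ and subadditivity of $s\mapsto s^q$ if $q<1$.

Put $t'=t-n$, and let $\mathcal S$ be a maximal $(n+1,\sigma)$-separated subset of $\Lambda$ for $\bar f$. Fix $\omega_0\in\Omega_t$ and let $U=U_{t'}(\omega_0,c_1\rho/2)$. The set $\Omega_t\cap U$ is covered by the sets
$$Y_y=\{\omega\in\Omega_t\cap U:\ d(x_{t'+k},\bar f^ky)\le2\sigma\text{ for }0\le k\le n\},\qquad y\in\mathcal S .$$

If $Y_y$ is nonempty, pick $\omega\in Y_y$ and form its discs along a $\sigma$-shadowing guide. Since $Y_y\subset U_{t'}(\omega,c_1\rho)$, we have $\bar F^{t'}Y_y\subset D_{t'}$. For the next $n$ steps, the $x$-components of these points stay within $5\sigma$ of the guide. They therefore remain in the discs up to $D_t$.

By the Jacobian bound in Lemma 3.5 and bounded distortion, $Y_y$ occupies a fraction at most $C\prod_{k<n}4/\bar J(\bar f^ky)$ of $U$. On $Y_y$ we have $\Pi_n\le\prod_{k<n}4\|\bar A(\bar f^ky)\|$. So the average of $\Pi_n^q\mathbf 1_{\Omega_t}$ over $U$ is at most
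$$C\,4^{(q+1)n}\sum_{y\in\mathcal S}\ \prod_{k<n}\frac{\|\bar A(\bar f^ky)\|^q}{\bar J(\bar f^ky)}\le C\theta^n .$$
The last inequality follows from the definition of pressure and (3.5). Now apply Lemma 3.6(i) at time $t'$. ∎

The second estimate shows that a simulation with a small envelope always has a definite chance of failing soon. Put
$$\kappa_\epsilon=\frac{I+4\epsilon}{\chi-3\epsilon},$$
which tends to $\kappa$ as $\epsilon\to0$.

**Lemma 3.8.** *For every $R$ there is $C_R$ with the following property. Let $\psi$ be nondegenerate, let $C_R\delta\le r\le r_1/C_R$, and let $\omega\in\Omega_t$ satisfy $e_t\le R\delta$. Then a fraction at least $C_R^{-1}(\delta/r)^{\kappa_\epsilon}$ of the points $\omega'\in U_t(\omega,C_2\rho)$ satisfy*
$$|z_k(\omega')|\le e_k(\omega),\qquad|z_k(\omega')-z_k(\omega)|\le2^{k-t}\qquad(k\le t),\tag{3.9}$$
*and have $|z_k(\omega')|>r$ for some $k\le t+C_R\log(r/\delta)$.*

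*Proof.* **Step 1: reaching an amplifying orbit.** Let $n_1$ be a number of long steps for which (F2) holds with size $\sigma$. In $n_1$ steps, the recursion (3.8) raises a scale $R\delta$ to at most $R'\delta$, where $R'$ depends only on $R$ and the fixed parameters. Take $n_0$ from Lemma 3.4(iii) for $R'$.

Let $y$ be a $\sigma$-shadowing guide for $\omega$. For $a\in\mathcal A^{\mathbb N}$, choose
$$y'\in W^u_\sigma(\bar f^ty)\qquad\text{with}\qquad\bar f^{n_1}y'\in W^s_\sigma(\bar f^{-n_0}y^a).$$
Then $\bar f^{-t}y'$ is also a guide. Every point of the corresponding set $S_t$ satisfies (3.9), by the bounds on $z$ and $Dz$ and the contraction of the inverse steps.

Continue the discs along the orbit of $y'$ for $n_1+n_0$ steps, with scales given by (3.8) along that orbit. We arrive at a disc $\tilde D_0$ of scale $\tilde e_0\le C_3\delta$, where $C_3\ge2$ depends on $R$.

**Step 2: growth.** Continue with discs $\tilde D_1,\tilde D_2,\dots$, now defining the scales $\tilde e_i$ by equality in (3.7). Let $m_i=\min_{\tilde D_i}|z|$.

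As long as the scales are at most $r_1$, orbits through these discs follow the orbit of $y^a$ within $C(\rho+r_1+\eta_1)$ at every original time step from $-n_0\ell$ on. We take this distance to be much smaller than $\eta_*$ and $\sigma_0$, a choice that does not involve $R$. By (2.2), Lemma 3.4(iii) applies to $\zeta=z/\delta$ and $G=G_\psi/\delta$. It gives
$$m_0\ge\delta,\qquad m_{i+1}\ge e^{\ell(\chi-3\epsilon)}m_i .$$

We claim that $\tilde e_i\le C_3m_i$. This holds for $i=0$. If the first term attains the maximum in (3.7), then $\tilde e_{i+1}\le2m_{i+1}$, because $z$ oscillates by at most $2\rho K_2\tilde e_{i+1}\le\tilde e_{i+1}/2$ on the disc. If the second term attains it, then Lemma 3.4(ii) and the choice of $b$ give
$$\tilde e_{i+1}\le e^{\ell(\chi-3\epsilon)}\tilde e_i\le C_3m_{i+1}.$$
This proves the claim. Since $C_3r\le r_1$, the construction continues up to the first index $i(a)$ at which $m_i>r$, and
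$$i(a)\le n:=\Big\lfloor\frac{\log(r/\delta)}{\ell(\chi-3\epsilon)}\Big\rfloor+1 .$$

**Step 3: volume.** Let $Q_a\subset S_t$ be the preimage of $\tilde D_{i(a)}$ along the chain. By Lemmas 3.4(ii) and 3.5, (3.5), and bounded distortion, it occupies a fraction at least
$$c\,\big(2e^{\ell(h+I+2\epsilon)}\big)^{-i(a)}\ge c\,(\#\mathcal A)^{-i(a)}e^{-n\ell(I+4\epsilon)}$$
of $U_t(\omega,C_2\rho)$, where $c$ depends on $R$.

The cylinders determined by the first $i(a)$ symbols of $a$ cover $\mathcal A^{\mathbb N}$. Select one representative $a$ for each maximal cylinder. These cylinders form a partition, so $\sum(\#\mathcal A)^{-i(a)}=1$. The corresponding sets $Q_a$ are disjoint by Lemma 3.4(i). Their total fraction is therefore at least $c\,e^{-n\ell(I+4\epsilon)}\ge C_R^{-1}(\delta/r)^{\kappa_\epsilon}$. ∎

*Proof of Theorem 3.2.* Lemmas 3.3 and 3.4 give the assertions about $\kappa$ and $\mathfrak m$. For (a) and (b), choose $q$ and $\epsilon$ so that $\kappa-q<\epsilon_*/3$ and $\kappa_\epsilon-\kappa<\epsilon_*/3$.

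(a) Put $r'=r/(2C_1)$. By (3.6), the distance from $\mathcal M$ cannot exceed $r$ during a long step that starts with envelope at most $r'$. If $t$ is the first index with $e_t>r'$, then $\omega\in\Omega_t$. Lemma 3.7 and Markov's inequality give
$$\mu(e_k>r'\text{ for some }k\le t)\le C(t+1)(\delta/r)^q.\tag{3.10}$$
Taking $t=T$ proves (a).

(b) Let
$$Y_t=\{e_k\le r'\text{ for all }k\le t,\ \text{and }e_t\le R\delta\}.$$
By (3.10) and Lemma 3.7, we can fix $R$ and $c>0$ so that $\mu(Y_t)\ge\frac12$ whenever $t+1\le c(r/\delta)^q$. Take $r_0=r_1/C_R$ and $n=\lceil C_R\log(r/\delta)\rceil$.

For $\omega\in Y_t$, the points supplied by Lemma 3.8 satisfy $t\ell<\tau_r\le(t+n)\ell$, by (3.9) and (3.6). Lemma 3.6(ii) yields
$$\mu\big(t\ell<\tau_r\le(t+n)\ell\big)\ge C^{-1}(\delta/r)^{\kappa_\epsilon}.$$
These events are disjoint for $t=0,n,2n,\dots$. Summing them, we obtain for $T\ge n\ell$
$$\mu(\tau_r\le T)\ge\frac{\min\{T,(r/\delta)^q\}}{C\log(r/\delta)}\,(\delta/r)^{\kappa_\epsilon}.$$
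If $T\le(r/\delta)^\kappa$, the minimum is at least $T(\delta/r)^{\kappa-q}$. This proves (b).

(c) Note that $\delta\to0$ as $\psi\to\psi_0$. Part (a) gives the lower bound on $\tau_r$. For the upper bound, let $T=\delta^{-s}$ with $\gamma\kappa<s<\kappa$. Choose $q\in(s,\kappa)$, and choose $\epsilon$ with $\gamma\kappa_\epsilon<s$. For $t\le T/\ell$ put
$$Y_t=\Omega_t\cap\{e_t\le R\delta\}\cap\{\tau_r>T\}.$$
Lemma 3.7 shows that $\mu(\Lambda\setminus\Omega_t)\le CT\delta^q$. Therefore
$$\mu(Y_t)\ge\mu(\tau_r>T)-CR^{-q}-C\delta^{q-s},\tag{3.11}$$
with $C$ independent of $R$.

Let $\tau'$ be the first long step at which $|z_k|>2r$. Apply Lemma 3.8 at level $2r$ to $\omega\in Y_t$. The resulting points have $\tau'\le t+C'\log(1/\delta)$, where $C'$ depends on $R$. By the second inequality in (3.9), they also have $\tau'\ge t-C'\log(1/\delta)$. Lemma 3.6(ii) gives
$$\mu\big(|\tau'-t|\le C'\log(1/\delta)\big)\ge c\,\delta^{\gamma\kappa_\epsilon}\mu(Y_t).$$
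The left sides sum over $t$ to $O(\log(1/\delta))$. Hence
$$\min_{t\le T/\ell}\mu(Y_t)=O\big(\delta^{s-\gamma\kappa_\epsilon}\log(1/\delta)\big)\longrightarrow0 .$$
By (3.11), $\limsup\mu(\tau_r>T)\le CR^{-q}$. Letting $R\to\infty$ completes the proof. ∎

**Remark 3.9.** The exponent can be expressed through Jacobians along true trajectories alone:
$$\kappa=\sup\Big\{q>0:\int\|A^n\|^q\,d\mu\to0\Big\}.$$
Indeed, a small Bowen ball of length $n$ has $\mu$-measure comparable to $1/J_n$ [5]. For $q<\kappa$, the integral therefore decays exponentially by Lemma 3.3(ii). For $q>\kappa$, apply the block argument of Lemma 3.4 without forcing on the Bowen balls about the points $y^a$. It gives
$$\int\|A^{n\ell}\|^q\,d\mu\ge c\,e^{n\ell(q\chi-I-O(\epsilon))},$$
which grows exponentially. In particular, mean-square decay of transverse perturbations does not guarantee an infinite lifetime. It holds whenever $\kappa>2$.

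**Remark 3.10.** In the example of Section 2.3, $(A^n)^{\kappa_0}$ is a Riesz product. The unstable components of its successive frequencies have ratio greater than $2$, so its integral is $1$ for every $n$. The exponential decay and growth in Remark 3.9 then force $\kappa=\kappa_0$. All the $p_k$ in (3.4) have the same sign, so a constant defect is nondegenerate. Thus every exponent in $(0,\infty)$ occurs, for one fixed true system and closures that agree exactly on its data.

## 4. Lifetimes of the OLS and tangent-space regularized estimators

We now compare the two estimators of [22] for a model that is linear in its parameters,
$$\psi_\theta=\psi_0+g_\theta,\qquad g_\theta=\sum_i\theta_ig_i .$$
The finitely many $g_i$ are smooth and linearly independent in $L^2(\mu)$. We place the origin of the parameter space at the exact fit, which the estimators do not know.

The data are $N$ states $\mathbf u_i$, drawn independently from $\mu$ or along one typical trajectory. The labels are $\mathbf y_i=\phi(\mathbf u_i)+\xi_i$, with independent standard Gaussian noise. The TR estimator $\hat\theta$ minimizes
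$$\frac1N\sum_{i=1}^N\Big(|\mathbf y_i-\psi_\theta(\mathbf u_i)|^2+\lambda|G_{\psi_\theta}(\mathbf u_i)|^2\Big),$$
and OLS is the case $\lambda=0$. As in the linear analysis of [22], the manifold is taken as known.

**Assumption 4.1.** On $\mathcal M$, the normal component of $L$ is affine in $\mathbf y$, so that $G_{\psi_\theta}=Bg_\theta$. An element of $\mathcal G=\{Bg_\theta\}$ that vanishes on $\Lambda$ vanishes on $\mathcal M$. The functional $\mathfrak m$ is not identically zero on $\mathcal G$.

The second condition is automatic when $\Lambda=\mathcal M$. The third holds as soon as one feature is generic.

**Corollary 4.2.** *Under Assumptions 3.1 and 4.1, let $\lambda=\lambda_N\ge0$ be any sequence and put*
$$\delta_N=\frac1{(1+\lambda)\sqrt N}.$$
*For every $\gamma\in(0,1)$, the simulation with closure $\psi_{\hat\theta}$ satisfies*
$$\tau_{\delta_N^{1-\gamma}}=\big((1+\lambda)\sqrt N\big)^{\gamma\kappa+o(1)}$$
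*as $N\to\infty$, in probability over the data and the initial state.*

*Proof.* Let $\Sigma_N$ and $H_N$ be the empirical Gram matrices of $(g_i)$ and $(Bg_i)$. Almost surely, $\Sigma_N\to\Sigma>0$ and $H_N\to H$. By Assumption 4.1, for large $N$ we have $\ker H_N=\ker H=\{\theta:Bg_\theta=0\}$.

Put $\tilde H=\Sigma_N^{-1/2}H_N\Sigma_N^{-1/2}$. Given the states,
$$\hat\theta=N^{-1/2}\,\Sigma_N^{-1/2}(\mathrm{Id}+\lambda\tilde H)^{-1}\xi$$
for a standard Gaussian vector $\xi$. In particular, $\psi_{\hat\theta}\to\psi_0$ in $C^3$ in probability.

Each nonzero eigenvalue $s$ of $\tilde H$ is bounded above and below, and so is $(1+\lambda)/(1+\lambda s)$, uniformly in $\lambda$. The kernel of $\tilde H$ does not contribute to the defect. Thus $G_{\psi_{\hat\theta}}/\delta_N$ is a centered Gaussian element of $\mathcal G$ whose covariance is bounded above and below.

With probability arbitrarily close to one, $\delta$ is therefore comparable to $\delta_N$ and $\psi_{\hat\theta}$ is nondegenerate for a fixed $c_0$. Apply Theorem 3.2(c). Constant factors in the level do not matter, because $\tau_r$ is monotone in $r$ and $\gamma$ is arbitrary. ∎

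Taking $\gamma$ close to $1$, the OLS simulation lasts about $N^{\kappa/2}$ steps, and the penalty multiplies this by about $(1+\lambda)^\kappa$. At the level of exponents, the penalty is worth a factor $(1+\lambda)^2$ in sample size. This is so even when the regression error remains of order $N^{-1/2}$ for every $\lambda$, as it does if some nonzero $g_\theta$ acts only tangentially.

## 5. Conclusion

We have determined the rate at which a hybrid simulation of a hyperbolic attractor leaves its data manifold when the learned closure is stable along typical trajectories only. The failure rate is a power of the normal defect, with the exponent given by (2.3). This identifies the quantity penalized by tangent-space regularization as the one that governs the lifetime, and it shows that the benefit of the penalty is polynomial in this regime.

The result gives exponents and not prefactors. At a fixed small level $r$ it bounds the failure probability from both sides, whereas failure with probability tending to one is proved only for the levels $\delta^{1-\gamma}$ with $\gamma<1$. The proof also relies on uniform hyperbolicity within the data manifold. Limit laws for the lifetime, nonuniformly hyperbolic attractors, and the dependence of $\kappa$ on the size of the spatial domain remain open.

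## References

1. C. Ainslie, P. Hassanzadeh, M. W. Mahoney, and A. Chattopadhyay, *Eigenanalysis framework for autoregressive neural emulators of multi-scale chaotic dynamics*, arXiv:2608.16084, 2026.
2. P. Ashwin, J. Buescu, and I. Stewart, *From attractor to chaotic saddle: a tale of transverse instability*, Nonlinearity, 9 (1996).
3. L. Barreira and Y. Pesin, *Nonuniform Hyperbolicity*, Cambridge University Press, 2007.
4. P. H. Baxendale and D. W. Stroock, *Large deviations and stochastic flows of diffeomorphisms*, Probab. Theory Related Fields, 80 (1988).
5. R. Bowen, *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*, Lecture Notes in Math. 470, Springer, 1975.
6. M. Brin and A. Katok, *On local entropy*, in Geometric Dynamics, Lecture Notes in Math. 1007, Springer, 1983.
7. Y.-L. Cao, D.-J. Feng, and W. Huang, *The thermodynamic formalism for sub-additive potentials*, Discrete Contin. Dyn. Syst., 20 (2008).
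8. Y. Cao, Y. Pesin, and Y. Zhao, *Dimension estimates for non-conformal repellers and continuity of sub-additive topological pressure*, Geom. Funct. Anal., 29 (2019).
9. Y. Dai et al., *Staying on the attractor: supervising neural surrogates of 3D turbulence where they leave it*, arXiv:2609.32864, 2026.
10. D. Floryan, *On instabilities in neural network-based physics simulators*, arXiv:2406.13101, 2024.
11. B. Kalinin, *Livšic theorem for matrix cocycles*, Ann. of Math., 173 (2011).
12. A. Katok, *Lyapunov exponents, entropy and periodic orbits for diffeomorphisms*, Publ. Math. IHÉS, 51 (1980).
13. A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*, Cambridge University Press, 1995.
14. G. Keller, *Stability index for chaotically driven concave maps*, J. London Math. Soc., 89 (2014).
15. H. Kesten, *Random difference equations and renewal theory for products of random matrices*, Acta Math., 131 (1973).
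16. S. Oishi, H. Yamashita, H. Suzuki, and S. Shirasaka, *Inducing fast-slow separation enables robust learning of complex dynamics*, arXiv:2602.11069, 2026.
17. K. J. Palmer, *Exponential dichotomies and transversal homoclinic points*, J. Differential Equations, 55 (1984).
18. A. S. Pikovsky and P. Grassberger, *Symmetry breaking bifurcation for coupled chaotic attractors*, J. Phys. A, 24 (1991).
19. M. Simchowitz, D. Pfrommer, and A. Jadbabaie, *The pitfalls of imitation learning when actions are continuous*, arXiv:2503.09722, 2025.
20. S. C. Venkataramani, B. R. Hunt, and E. Ott, *Bubbling transition*, Phys. Rev. E, 54 (1996).
21. L.-S. Young, *Some large deviation results for dynamical systems*, Trans. Amer. Math. Soc., 318 (1990).
22. J. Zhao and Q. Li, *Mitigating distribution shift in machine learning-augmented hybrid simulation*, arXiv:2401.09259, 2024.

## Appendix A. Auxiliary results

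*Proof of Lemma 3.5.* Write $\bar F$ in the charts at $y$ and $\bar fy$. Let $V(v),W(v),Z(v)$ be its unstable, stable and normal components evaluated on $D$. Constants $C$ do not depend on $K_1,K_2,K_3$. We write $o(1)$ for a quantity that, for given $K_i$, is arbitrarily small when $\rho$ is small and $r_1,\eta_1$ are small compared with $\rho$.

Let $H^u$ and $H^s$ be the restrictions of $D\bar f(y)$ to $E^u_y$ and $E^s_y$. On the chart, the derivative of $\bar X$ in $(v,w)$ is $\operatorname{diag}(H^u,H^s)+o(1)$. The function $z$ and its first two derivatives are $o(1)\rho$. Hence
$$V=H^uv+R^u(v),\qquad W=H^sw(v)+R^s(v),\qquad|R^{u,s}|=o(1)\rho,\quad\|DR^{u,s}\|=o(1).$$
The coefficient of $D^2w$ is $o(1)$ in $D^2V$, and it has norm less than $1$ in $D^2W$. Therefore
$$\|D^2V\|\le C,\qquad\|D^2W\|\le K_1+C .$$

Since $\|\bar A\|$ is bounded below, $\|\partial_z\bar Z\|\le2\|\bar A(y)\|$ on the chart. By (3.6) and $e\ge\delta$, the first and second $x$-derivatives of $\bar Z$ are $O(e)$ on $D$. The chain rule gives
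$$\|DZ\|\le\big(2\|\bar A(y)\|K_2+C\big)e,\qquad\|D^2Z\|\le\big(2\|\bar A(y)\|K_3+C(1+K_1+K_2)\big)e .$$

For $|v'|\le\rho$, the map $v\mapsto(H^u)^{-1}(v'-R^u(v))$ is a contraction of the $\rho$-ball into itself. So $V$ is injective and has an inverse $g$ on that ball, with $\|Dg\|\le2\vartheta$ and $\|D^2g\|\le C$. Also $|\det DV|=(1+o(1))\bar J(y)$.

The set $D'$ is the graph of $w'=W\circ g$ and $z'=Z\circ g$. Since $\vartheta\le\frac18$,
$$|w'|\le\rho,\qquad\|Dw'\|\le1,\qquad\|D^2w'\|\le\tfrac12K_1+C .$$
By (3.7), we have $|z'|\le e'$ and $\|\bar A(y)\|e\le be'$, and hence $e\le Ce'$. Using $8\vartheta b\le1$, we obtain
$$\|Dz'\|\le\big(\tfrac12K_2+C\big)e',\qquad\|D^2z'\|\le\big(\tfrac12K_3+C(1+K_1+K_2)\big)e' .$$
Choose $K_1,K_2\ge2C$, with $K_1$ also bounding the second derivatives of the local unstable manifolds of $f$ in the charts. Then choose $K_3\ge2C(1+K_1+K_2)$. With these constants, $D'$ is a $\rho$-disc of scale $e'$. ∎
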